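# No Absorbing Order in Multidimensional Kohonen Maps: A Controllability Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kohonen's self-organizing map with constant gain as a control system in which the data are the controls. For scalar data, a string of units becomes ordered and stays ordered forever. Whether any such absorbing class of organized states exists for data in dimension $d\ge 2$ has been an open problem since the 1990s. We answer it in the negative for the two classical networks, the two-neighbor string and the eight-neighbor grid, above explicit sizes and for every gain. The stationary law charges every set of shapes of positive measure, so no nontrivial property of the shape of the map is absorbing. We also give weaker disorganization results for general neighborhood functions, including Gaussian ones.

## 1. Introduction and Problem Formulation

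The self-organizing map [9] is a classical method of unsupervised learning. It fits a lattice of prototypes to data so that nearby units represent nearby inputs. For scalar data, its organization is a theorem: a string of prototypes almost surely becomes monotone, and monotonicity is never lost [1, 3]. In this paper we ask whether anything of this kind survives for vector data.

### 1.1 The Kohonen Algorithm

Let $I$ be a finite set of at least two *units*. A *neighborhood function* is a symmetric map $\Lambda:I\times I\to[0,1]$ with $\Lambda(i,i)=1$. Two different units are *adjacent* if $\Lambda(i,j)>0$, and we assume that the resulting graph is connected.

A *configuration* $m$ assigns a *weight* $m_i\in\mathbb R^d$ to each unit. Given an input $x$, the *winner* is the unit $i$ whose weight is nearest to $x$, with ties broken by a fixed rule. The configuration is then replaced by $F_i(m,x)$, where
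$$F_i(m,x)_j=m_j+\varepsilon\Lambda(i,j)(x-m_j),\qquad j\in I. \tag{1.1}$$
The gain $\varepsilon\in(0,1)$ is fixed throughout, and $\lambda=1-\varepsilon$.

Every graph defines a neighborhood function, equal to 1 on equal or adjacent units and to 0 elsewhere. The classical choices are the following.

- The *string* $\{1,\dots,n\}$, in which consecutive units are adjacent.
- The *eight-neighbor grid* $\{1,\dots,p\}\times\{1,\dots,q\}$, in which units at $\ell^\infty$ distance one are adjacent.

### 1.2 The Markov Chain Viewpoint

The inputs are independent with law $\mu$. We assume that $\mu$ has no atoms and is supported in a compact convex set $\Omega$. We also assume that there is a nonempty open convex set $B\subset\Omega$ such that $\mu$ dominates a positive multiple of Lebesgue measure on each compact subset of $B$. The set $B$ may be an arbitrarily small ball.

The iteration is then a Markov chain on the set $D\subset\Omega^I$ of configurations with pairwise different weights (see Lemma 3.1). We denote its kernel by $P$. A set of states is *absorbing* if the chain, once in it, almost surely stays there.

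### 1.3 The Problem of Absorbing Classes

For $d\ge2$, no absorbing class of organized states has been found. Cottrell, Fort and Pagès [4, Section 5.1] record the conjecture that the chain can "go from anywhere to everywhere", so that there is "no absorbing set at all". See also the later survey [5].

Two statements should be distinguished here.

- The chain is *ergodic*: it converges to one stationary law $\pi$ from every initial state.
- The chain has *no absorbing order*: $\pi$ is not concentrated on a special class of configurations.

The first was proved by Sadeghi [12] for a wide class of neighborhood functions. It does not imply the second, as Remark 2.6 shows. The second is our subject.

There is no agreed definition of an organized state, and ruling out candidates one at a time cannot settle the question. We therefore treat at once all definitions that depend only on the shape of the configuration, that is, all those invariant under translations and dilations.

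## 2. Main Results and Implications

### 2.1 Notation

1. We assume $d\ge2$ unless stated otherwise. $U_R(y)$ is the open ball of radius $R$ about $y$, and $U_R=U_R(0)$.
2. $N[i]=\{j:\Lambda(i,j)>0\}$ and $N[A]=\bigcup_{i\in A}N[i]$.
3. Different units $j,k$ are *twins* if $\Lambda(\cdot,j)=\Lambda(\cdot,k)$. Strings and eight-neighbor grids with sides at least 3 have no twins. Neither do Gaussian neighborhood functions.
4. A configuration is *distinct* if its weights are pairwise different. The constant configuration at $y$ is $\mathbf y$.
5. A step $m\mapsto F_i(m,x)$ is *free* if $i$ is one of the units nearest to $x$, and *strict* if it is the only one. A *path* is a finite sequence of steps. Strictness is an open condition on the starting point and the inputs.
6. $T_im=F_i(m,m_i)$. This is an invertible linear map and always a free step. For every integer $t$,
$$(T_i^tm)_j=m_i+(1-\varepsilon\Lambda(i,j))^t(m_j-m_i). \tag{2.1}$$

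### 2.2 Results

We first state ergodicity in the exact form that we need.

**Theorem 2.1 (Criterion for Ergodicity).** *The following are equivalent.*

1. *There are no twins.*
2. *There are a stationary law $\pi$ on $D$ and constants $C<\infty$, $\theta<1$ with $\|P^t(m,\cdot)-\pi\|_{\mathrm{TV}}\le C\theta^t$ for all $m\in D$ and $t\ge0$.*

When these conditions hold, we write $S\subset\Omega^I$ for the support of $\pi$. Our main result is the following.

**Theorem 2.2 (Every Shape Occurs).** *Consider a string with $n\ge6$ units, or an eight-neighbor grid each of whose sides is at least 16, or is even and at least 8. There is $C<\infty$, depending only on the network, $d$ and $\varepsilon$, with the following property. Whenever $U_{C\rho}(y)\subset B$, the law $\pi$ charges every subset of $U_\rho(y)^I$ of positive Lebesgue measure.*

**Corollary 2.3 (No Absorbing Order).** *For these networks, let $\mathcal O\subset(\mathbb R^d)^I$ be any Borel set that is invariant under translations and dilations and whose complement has positive Lebesgue measure. Then the exit time from $\mathcal O$ has an exponential tail, uniformly in the initial state. Almost surely, the chain spends a positive fraction of its time outside $\mathcal O$.*

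For other neighborhood functions we have two weaker statements. The second holds at the full scale of $B$.

**Theorem 2.4 (General Neighborhood Functions).** *Suppose that there are no twins.*

*(a) For every nondegenerate segment in $B$, the set $S$ contains a neighborhood of a distinct configuration lying on that segment.*

*(b) Let $I$ be a box in $\mathbb Z^k$ with sides at least $2r+1$, and let $\Lambda(i,j)=\psi(i-j)$. Suppose that $\psi$ vanishes outside $[-r,r]^k$ and is positive at the coordinate unit vectors. Let $s$ and $\omega$ be the lexicographically largest elements of $\{\psi>0\}$ and of $I$, respectively, and put*
$$J=\{j\in I:\ j+s\in I,\ \|j-\omega\|_\infty>3r\}.$$
*Then the projection of $S$ to the units of $J$ contains $B^J$.*

For the eight-neighbor grid, $J$ contains all units except the last row, the last column and a $4\times4$ corner.

**Example 2.5 (Gaussian Neighborhoods).** Take $d=2$ and a grid with a Gaussian neighborhood function of any width. Apply Theorem 2.4(a) to a horizontal segment. The second coordinates can then be perturbed freely, so all their orderings have positive stationary probability.

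In particular, the class $F^{++}$ of maps whose two coordinates increase along the two lattice directions is left almost surely. So is the class of unfolded maps, since the perturbation can give two lattice triangles opposite orientations.

**Remark 2.6.** Each of the following restrictions in Theorem 2.2 is needed in some form.

1. *Dimension.* For $d=1$, the increasing and the decreasing strings form two disjoint absorbing classes [3].
2. *Size.* For the string with three units, put $a=m_2-m_1$ and $b=m_3-m_2$. The class $\langle a,b\rangle>0$ is absorbing in every dimension. Indeed, a win of unit 2 multiplies both vectors by $\lambda$. A win of unit 1 replaces them by $\lambda a$ and $b+\varepsilon(m_2-x)$, where $\langle a,m_2-x\rangle\ge|a|^2/2$. Unit 3 is symmetric. For $d\geq2$ this chain is nevertheless ergodic.
3. *Scale.* We never have $S=\Omega^I$, so "from anywhere to everywhere" cannot hold literally. Two-color a spanning tree properly, and place the two colors at two extreme points of $\Omega$. If this configuration were $F_i(m,x)$, all of $N[i]$ would sit at $x$, which is false. By compactness, a neighborhood of it is never entered.

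We do not claim that the size thresholds are optimal, and we do not estimate the exit times quantitatively. Theorem 2.2 remains open for Gaussian neighborhoods.

### 2.3 Theory of Self-Organizing Maps

Ordering in one dimension was proved by Cottrell and Fort [3] for uniform inputs, and by Bouton and Pagès [1] for more general ones. In higher dimensions, Doeblin's condition was established by Bouton and Pagès [2] for the algorithm without neighbors, and by Sadeghi [12] with neighbors. Ergodicity is thus not new in itself. We prove Theorem 2.1 because we need it on irregular subgraphs of the lattice, and because its proof supplies the first elements of $S$.

The closest work on absorbing classes is that of Fort and Pagès [7]. Combining proofs and simulations, they argued against strong self-organization for the same two networks and for particular notions of organized state. Among other things, they showed that the eight-neighbor grid leaves $F^{++}$ with positive probability. Flanagan [6] showed that, for positive decreasing neighborhood functions, $F^{++}$ is entered with positive probability. In contrast, Corollary 2.3 does not depend on the choice of a candidate class.

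### 2.4 Control Theory

The link between irreducibility and deterministic control models is classical [11, Chapter 7]. The difficulty here is that one input moves many weights, and the winner cannot be chosen freely.

For flows of residual networks, Li, Lin and Shen [10, Section 4.3] overcome the order constraint of one dimension by using one coordinate to single out a point while moving another coordinate. They also contract sets to points before transporting them. Lemmas 4.2 and 4.5 use versions of these two techniques. We combine them with a rotation argument in reversed time and an induction that removes one unit at a time. The notion of prime graph used in the induction goes back to Gallai [8].

## 3. Preliminaries

### 3.1 Elementary Properties of the Update

**Lemma 3.1.** *Fix $m$ and $i$. For all $x$ outside a finite set, units with different weights in $m$ have different weights in $F_i(m,x)$, and units $j,k$ with equal weights are separated exactly when $\Lambda(i,j)\ne\Lambda(i,k)$.*

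*Proof.* Put $a_j=\varepsilon\Lambda(i,j)$. The new difference is $(1-a_j)m_j-(1-a_k)m_k+(a_j-a_k)x$. If $a_j\neq a_k$, it vanishes for exactly one $x$. Otherwise it equals $(1-a_j)(m_j-m_k)$. ∎

We call such inputs *generic*. Two consequences will be used repeatedly.

- From a distinct configuration, any sequence of winners is realized by a strict path through distinct configurations. It suffices to take each input generic and close to the weight of the intended winner.
- If there are no twins, a free path in which each unit wins once, with such inputs, makes any configuration distinct.

If the configuration lies on an open segment, the inputs in both statements can be taken on that segment.

**Lemma 3.2 (Collapse).** *Let $A=\{i_1,\dots,i_a\}$, where each $i_b$ with $b>1$ is adjacent to an earlier unit. As $\min_b t_b\to\infty$, the configuration $T_{i_a}^{t_a}\cdots T_{i_1}^{t_1}m$ converges to the one obtained from $m$ by moving $N[A]$ to $m_{i_1}$. The exponents can be chosen arbitrarily large so that any two weights that differ in $m$ still differ after each of the $a$ stages.*

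*Proof.* Convergence follows from (2.1). Consider the product of the squared distances in question, over all pairs and all stages. It is a finite linear combination of functions $\beta_1^{t_1}\cdots\beta_a^{t_a}$ with positive bases, and it is nonzero at $t=0$. Different functions of this form are linearly independent on every set $\{\min_b t_b\ge t_0\}$. Hence the product does not vanish identically on such a set. ∎

If $m$ is distinct, the collapse with these exponents is a strict path.

**Lemma 3.3 (Full Rank).** *Suppose that there are no twins. There is a sequence of winners $i_1,\dots,i_L$ for which the final configuration, computed by (1.1), is a surjective affine function of the inputs. Its linear part does not depend on the starting point.*

*Proof.* Let $\Lambda_i=\Lambda(i,\cdot)$ and $\Delta_i=\operatorname{diag}(1-\varepsilon\Lambda_i)$. In each coordinate of $\mathbb R^d$, the range $R(w)\subset\mathbb R^I$ of the linear part for a sequence $w$ satisfies
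$$R(wi)=\Delta_iR(w)+\mathbb R\Lambda_i.$$

Choose $w$ with $\dim R(w)$ maximal. For every product $\Delta$ of the commuting invertible matrices $\Delta_j$, maximality gives $\Lambda_i\in\Delta_i\Delta R(w)$. Thus $\Delta^{-1}\Delta_i^{-1}\Lambda_i\in R(w)$.

The matrices $\Delta^{-1}$ span a unital algebra of diagonal matrices that separates indices, so they span all diagonal matrices. Since $\Lambda(i,i)=1$, the space $R(w)$ contains the $i$-th basis vector for each $i$. ∎

Suppose that a strict path with these winners and with inputs in $B$ leads from $m$ to $m'$. Then there are neighborhoods $O\ni m$ and $O'\ni m'$ such that every point of $O'$ is reached by such a path from every point of $O$. Moreover, for some $c>0$,
$$P^L(\tilde m,\cdot)\ge c\,\mathrm{Leb}|_{O'},\qquad \tilde m\in O\cap D. \tag{3.1}$$

### 3.2 From Probabilities to Closed Sets

The state space $D$ is not compact, and the update is discontinuous where weights coincide. The next definition records what survives in the limit.

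**Definition 3.4.** A nonempty closed set $Z\subset\Omega^I$ is *persistent* if every $m\in Z$ has the following properties.

1. For each $x\in B$, some free step with input $x$ leads into $Z$.
2. If at least two units sit at $y\in B$ and $u\ne0$, then there are two different units $j,k$ at $y$ such that $F_j(m,y+tu)$ and $F_k(m,y-tu)$ lie in $Z$ for all small $t>0$.

A configuration is *unavoidable* if it lies in every persistent set.

In particular, persistent sets are closed under strict steps with inputs in $B$.

**Lemma 3.5.** *If $O\subset \Omega^I$ is relatively open and contains an unavoidable configuration, then $h(m)=\sum_{t\ge0}2^{-t}P^t(m,O)$ is bounded away from zero on $D$.*

*Proof.* Suppose not. Let $Z$ be the set of limits of sequences $m^\nu\in D$ with $h(m^\nu)\to0$. It is nonempty, closed and disjoint from $O$. It suffices to prove that $Z$ is persistent.

Fix such a sequence $m^\nu\to m$. Passing to a subsequence, assume that the unit vectors along $m^\nu_j-m^\nu_k$ converge to limits $e_{jk}$. Call $x$ regular if $\langle e_{jk},x-(m_j+m_k)/2\rangle\ne0$ for all $j\ne k$. This excludes finitely many hyperplanes.

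For regular $x$, the signs of these numbers determine the winner $i(x)$ of $m^\nu$ for all large $\nu$. This winner is locally constant in $x$, and it is a nearest unit in $m$. Since $Ph\le2h$, Fatou's lemma gives $F_{i(x)}(m,x)\in Z$ for almost every $x\in B$. By closedness the same holds for every regular $x\in B$, and property 1 follows by approximation.

For property 2, take $u'$ not orthogonal to any $e_{jk}$. The relation $\langle e_{jk},u'\rangle>0$ totally orders the units at $y$. Let $j$ and $k$ be the top and bottom units. Whenever $t|u'|>0$ is below a threshold depending only on $m$ and $B$, regular inputs near $y+tu'$ select $j$, and those near $y-tu'$ select $k$. Now let $u'\to u$ along a sequence on which $j$ and $k$ are constant. ∎

## 4. Proof of Main Results

### 4.1 Selecting the Winner and the Proof of Theorem 2.1

If $j,k$ are twins, the direction of $m_j-m_k$ is conserved, so condition 2 of Theorem 2.1 fails. From now on there are no twins.

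**Lemma 4.1.** *Every persistent set $Z$ contains a distinct configuration in $B^I$. If $\mathbf y\in Z$, then $Z$ also contains a distinct configuration on every open segment in $B$ through $y$.*

*Proof.* Let $\Sigma$ be $B$ or the segment. Choose $m\in Z$ to maximize first the number of units in $\Sigma$, and then the number of points of $\Sigma$ that they occupy. For the segment, the first number is $|I|$. For $\Sigma=B$ it is positive, as one sees by repeating a fixed input. Partition the units in $\Sigma$ into blocks of equal weight.

Call a unit $i$ in $\Sigma$ *available* if $F_i(m,x)\in Z$ for a set of $x\in\Sigma$ accumulating at $m_i$. By Definition 3.4, every block has an available unit, and every block of size at least two has two. A generic step with an available winner keeps the units of $\Sigma$ inside $\Sigma$ and merges no blocks. It therefore gives another maximizer with the same blocks. By Lemma 3.1, $\Lambda(i,\cdot)$ is constant on each block whenever $i$ is available.

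Let $j,k$ be different available units of one block. For a unit $l$ in $\Sigma$, choose an available $l'$ in its block. Then
$$\Lambda(j,l)=\Lambda(j,l')=\Lambda(k,l')=\Lambda(k,l),$$
where the middle equality uses symmetry. Since $j,k$ are not twins, one of them is adjacent to a unit outside $\Sigma$. Hence $m$ is distinct if all units lie in $\Sigma$.

Otherwise $\Sigma=B$. Choose a block of size at least two if there is one. If not, connectedness gives a singleton block adjacent to a unit outside $B$. At every maximizer with the same blocks, the chosen block has an available unit adjacent to a unit outside $B$.

Let such units win repeatedly. Take generic inputs whose distances to the block have a small sum, so that all inputs lie in one closed ball inside $B$. Some outside unit is moved infinitely often, so its distance to this ball tends to zero. It eventually enters $B$, contradicting maximality. ∎

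The next lemma uses one coordinate as an address, which lets us break ties in the other coordinates as we wish.

**Lemma 4.2 (Addressing).** *Let $H$ be a hyperplane through $y\in B$. Let a free path with inputs in $H\cap B$ lead from $\mathbf y$ to $w$. For all small $\delta$, the following holds. From every distinct configuration on the normal line to $H$ through $y$, with weights within $\delta$ of $y$, there is a strict path with the same winners and with inputs in $B$ that ends within $\delta$ of $w$ in each weight.*

*Proof.* Write the weights as $w_j+a_ju$, where $u$ is the unit normal and $w_j\in H$. If the free path has winner $i$ and input $x$, use the input $x+\tau u$ with $\tau$ close to $a_i$. The squared distance to unit $j$ is
$$|x-w_j|^2+(\tau-a_j)^2.$$
Unit $i$ minimizes the first term and strictly minimizes the second. The two components evolve separately under (1.1). A generic $\tau$ keeps the $a_j$ different, and convexity keeps $|a_j|<\delta$. ∎

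**Proposition 4.3.** *The end of every free path as in Lemma 4.2 is unavoidable. In particular, every open segment in $B$ carries a distinct unavoidable configuration.*

*Proof.* Let $Z$ be persistent. If $\mathbf y\in Z$, then Lemmas 4.1 and 4.2 and closedness put the end of the path in $Z$. It remains to show that $\mathbf y\in Z$ for every $y\in B$.

By Lemmas 4.1 and 3.2, $Z$ contains $\mathbf y_0$ for some $y_0\in B$. From $\mathbf y_0$, take a free step with input $y$, and then collapse all units onto its winner. These steps take place on a line, and a line lies in a hyperplane because $d\ge2$. Hence $Z$ contains the constant configuration at $y_0+\varepsilon(y-y_0)$. Iterating gives $\mathbf y\in Z$.

The last assertion follows by letting each unit win once. ∎

*Proof of Theorem 2.1.* Let $m^*$ be distinct and the end of a free path of length $\ell$ on a segment, starting from $\mathbf y$. By (3.1), there are a neighborhood $O$ of $m^*$ and a probability measure $\nu$ with $P^L(m,\cdot)\ge c\nu$ on $O\cap D$. By Lemma 3.5, there are $t_0$ and $c'>0$ such that every $m\in D$ satisfies $P^t(m,\cdot)\ge c'\nu$ for some $t\le t_0$.

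We can lengthen the free path by an initial step with input $y$, which changes nothing. By Lemma 4.2 and Proposition 4.3, some unavoidable configuration therefore has strict paths into $O$ of both lengths $\ell$ and $\ell+1$. Its neighborhoods are reached from $\nu$ with positive probability.

Consequently, $\nu P^t$ dominates a positive multiple of $\nu$ for two consecutive values of $t$. Such values are closed under addition, so they include all large $t$. Combining the two bounds, some power of $P$ dominates a fixed positive multiple of $\nu$ on all of $D$. This is Doeblin's condition, which implies condition 2 [11, Theorem 16.2.4]. ∎

**Lemma 4.4.** *The support $S$ has the following properties.*

1. *It contains all unavoidable configurations.*
2. *It is closed under strict steps with inputs in $B$, and $S\cap B^I$ is invariant under every $T_i$.*
3. *If $\mu$ is uniform on $B$, then strict paths with inputs in $B$ lead from every $m\in D$ arbitrarily close to every point of $S$.*

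*Proof.* Item 1 follows from Lemma 3.5, since $\int h\,d\pi=2\pi(O)$. Closure under strict steps follows from stationarity and the openness of strictness. The map $T_i$ is a strict step on $D$, and $S\cap D$ is dense in $S$, so item 2 follows by continuity. Item 3 follows from Theorem 2.1, since almost every step is strict. ∎

### 4.2 Moving a Cluster and the Proof of Theorem 2.4

For part (a), start from a distinct unavoidable configuration on the segment. Follow the winners of Lemma 3.3, with generic inputs on the segment close to the winners' weights. By Lemma 4.4, a neighborhood of the end point lies in $S$.

For part (b), we move a cluster of units through $B$ and leave units behind one at a time. The unit $\omega$ leads the cluster, helped by the corner
$$E=\{i\in I:\|i-\omega\|_\infty\le2r\}.$$

Let $m\in S\cap B^I$, and let $C$ be the set of units at $y=m_\omega$. We say that $m$ is *steerable along $u$* if it is a limit of elements of $S$ in which $C$ lies on a line parallel to $u$ and no other unit of $C$ has the weight of $\omega$.

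**Lemma 4.5.** *Let $m$ be steerable along $u$, and let $A\supset E$ be connected with $N[A]\subset C$. Let $v\perp u$ be nonzero, with $y+v\in B$ and with $|v|$ less than half the distance from $y$ to the weights outside $C$. Then moving $N[A]$ to $y+\varepsilon v$ gives an element of $S$ that is steerable along $v$.*

*Proof.* In the approximating configurations $m^\nu$, the input $m^\nu_\omega+v$ selects $\omega$ strictly. Hence $F_\omega(m,y+v)\in S$. In this configuration, a unit $j\in C$ sits at $y+\varepsilon\Lambda(\omega,j)v$.

Next apply $T_l$ for each $l\in E\setminus N[\omega]$. These units sit at $y$ and stay there, and $\omega$ does not move. We claim that every $j\ne\omega$ with $\Lambda(\omega,j)=1$ is pulled back toward $y$. Put $g=\omega-j$, and let $a\ge1$ be the largest integer with $\psi(ag)>0$. Then $l=\omega-(a+1)g$ lies in $E\setminus N[\omega]$ and is adjacent to $j$, which proves the claim.

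Now $\omega$ is alone at $y+\varepsilon v$, and $N[A]$ lies on $y+\mathbb Rv$. Apply Lemma 3.2 to $A$, starting with $i_1=\omega$. ∎

Theorem 2.4(b) follows from the next proposition, because $S$ is closed.

**Proposition 4.6.** *Let $y$ and $z_j$, $j\in J$, be pairwise different points of $B$, and let $u\ne0$. Then $S$ contains a configuration, steerable along $u$, in which each $j\in J$ sits at $z_j$ and $N[E]$ sits at $y$.*

*Proof.* Choose orthogonal coordinate axes, one of them parallel to $u$. List $J$ in lexicographic order as $j_1<\dots<j_a$. The case $a=0$ follows from Proposition 4.3. Otherwise put
$$A_1=I,\qquad A_t=E\cup\{i\in I:i\ge j_t+s\}\quad(2\le t\le a),\qquad A_{a+1}=E.$$
These sets are connected and decreasing. The largest neighbor of $j_t$ is $j_t+s$, and $j_t\notin N[E]$. Hence $j_t\in N[A_t]\setminus N[A_{t+1}]$.

Put $y_t=z_{j_t}$ and $y_{a+1}=y$. We prove by induction that $N[A_t]$ can be brought to $y_t$, steerable along every axis, while the other units stay where they were left. For $t=1$ this follows from Proposition 4.3.

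For the inductive step, let $Y=B\setminus\{y_1,\dots,y_{t-1}\}$. Let $Y'\subset Y$ be the set of positions of $N[A_t]$ that give a configuration steerable along some axis. It is nonempty by Lemma 4.5.

Steerability along a fixed axis is a closed condition in $Y$. Letting $v\to0$ in Lemma 4.5 therefore shows that steerability along one axis implies it along every other. The same lemma then allows small moves along each axis in turn, so $Y'$ is also open. Since $d\ge2$, the set $Y$ is connected, and $Y'=Y$. ∎

### 4.3 Arbitrary Shapes for Strings

From now on, the neighborhood function is that of a graph $G$. Let $S_R$ be the support obtained when $\mu$ is uniform on $U_R$. By Lemma 4.4, enlarging the ball of inputs enlarges the support. Hence
$$\mathcal A=\overline{\textstyle\bigcup_R S_R}$$
is invariant under similarities, under strict steps with arbitrary inputs, and under every $T_i$. It contains the ends of all free paths that start from a constant configuration and stay on a line.

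We call $G$ *full* if $\mathcal A=(\mathbb R^d)^G$. In this subsection, $G$ is the string with $n\ge6$ units.

**Lemma 4.7.** *If $m_{n-2}=m_{n-1}$ and $\langle m_{n-2}-m_{n-3},\,m_{n-2}-m_n\rangle>0$, then $m\in\mathcal A$.*

*Proof.* Put $w=m_{n-2}-m_{n-3}$ and $g=m_{n-2}-m_n$. Choose a unit vector $u\perp w$ with $\langle u,g\rangle\ge0$. By closedness, we may assume that $m_1,\dots,m_{n-4}$ are pairwise different and avoid both the line $m_n+\mathbb Rw$ and the segment $[m_n,m_{n-2}]$. Fix a large integer $t$, and let $y=m_n-\lambda^{-t}w$.

By Proposition 4.6, we can put the first $n-4$ units at their targets and the last four at $y$, steerable along $w$. Let unit $n$ win with input $y-\tau u$, as in Lemma 4.5. Then apply $T_{n-2}$ and $T_{n-1}$. The last four units now sit at
$$y-\varepsilon\tau a\,u,\qquad a=0,\ \varepsilon\lambda,\ \lambda,\ \lambda+\varepsilon\lambda.$$
Thus their coordinates along $u$ are strictly decreasing.

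An input $\tilde m_i+\xi$ is strictly nearer to $\tilde m_i$ than to $\tilde m_j\ne \tilde m_i$ whenever $\langle\xi,\tilde m_j-\tilde m_i\rangle\le0$. Hence the following steps are strict when $t$ is large and $\tau>0$ is small.

1. Let unit $n-1$ win repeatedly, with $\xi$ a small positive multiple of $w$, until it has traveled $\lambda^{-t}w$. The last three units keep their order on a line parallel to $u$.
2. Let unit $n-2$ win $t$ times, with $\xi=g/(\varepsilon t)$.

In the second phase, unit $n-2$ travels by $g$, and its offsets to units $n-3$ and $n-1$ are multiplied by $\lambda^t$. As $\tau\to0$, the result converges to $m$. ∎

It remains to remove the last tie. We do so by running the algorithm backward.

**Proposition 4.8.** *Every string with $n\ge6$ units is full.*

*Proof.* Fix a distinct target $m$, and put $k=n-2\ge4$. Let $G'$ be the network without unit $n-1$. It consists of the string $1,\dots,k$ and the isolated unit $n$. Call a configuration of $G'$ a *predecessor* if strict steps and maps $T_i$ of $G'$ lead from it to $m|_{G'}$.

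Let $\mathcal P$ be the closure of the set of all $\lambda^a m'$, with $a\in\mathbb Z$ and $m'$ a predecessor. It is invariant under multiplication by $\lambda^{\pm1}$ and under every $T_i^{-1}$. It is also invariant under reversing a strict step, because strictness is open. Consequently, $\mathcal P$ is invariant under
$$L_i=\lim_{t\to\infty}\lambda^tT_i^{-t},\qquad (L_ig)_j=\begin{cases}g_j-g_i,&j\in N[i],\\0,&\text{otherwise.}\end{cases}$$
Write $\sigma_j(v)$ for the configuration with unit $j$ at $v$ and all other units at 0.

**Claim.** $\sigma_{k-1}(v)\in\mathcal P$ for every $v\ne0$.

Applying $L_k$ to $m|_{G'}$ gives one such $v$. From $\sigma_{k-1}(v)$, reverse a step with winner $k-1$ and input $x$. The preimage has unit $k-1$ at $(v-\varepsilon x)/\lambda$, units $k-2$ and $k$ at $-\varepsilon x/\lambda$, and all others at 0.

This step is strict for $x=v$. It is therefore strict for $|x-v|\le\eta|v|$, where $\eta>0$ depends only on $\varepsilon$. Applying $L_{k-3}$ to the preimage gives $\sigma_{k-2}(-\varepsilon x/\lambda)$. Applying $L_{k-2}$ and then $L_k$ gives $\sigma_{k-1}(\varepsilon x/\lambda)$.

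Thus we may pass from $v$ to $\varepsilon x$ for every such $x$. Since $d\geq 2$, the annulus $\{\lambda|v|\le|x|\le|v|\}$ is connected. For large $t$, the results of $t$ iterations therefore cover $\varepsilon^t$ times this annulus. Multiplication by powers of $\lambda$ proves the claim.

By the claim, there are a predecessor $m'$ and an integer $a$ such that $v=\lambda^a(m'_k-m'_{k-1})$ is as close as we wish to $m_{n-1}-m_n$. Fix a path from $m'$ to $m|_{G'}$, and let $b$ be the number of wins of unit $k$ along it.

For large $t$, extend $T_{k-1}^{-t}m'$ to $G$ by giving unit $n-1$ the weight of unit $k$, namely $m'_{k-1}+\lambda^{-t-a}v$. The weights of units $k-1$ and $n$ do not depend on $t$. Hence this configuration lies in $\mathcal A$ by Lemma 4.7.

Apply $T_{k-1}^t$, which does not move unit $n-1$, and then follow the fixed path. Unit $n-1$ is too far away to affect strictness, and it ends at $\lambda^{b-t-a}v+O(1)$. Finally, apply $T_n^{t+a-b}$, which moves only unit $n-1$. The result agrees with $m$ on $G'$ and has unit $n-1$ at $m_n+v+o(1)$. Hence $m\in\mathcal A$. ∎

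### 4.4 Arbitrary Shapes for Grids

A *module* of a graph is a set $M$ of units such that each unit outside $M$ is adjacent to all of $M$ or to none of it. We call a connected graph with at least three units *prime* if its only module with more than one unit is the whole graph. Strings with at least four units are prime, and prime graphs have no twins.

**Lemma 4.9 (Uniformity).** *If $G$ is prime and full, then $U_1^G\subset S_C$ for some $C$.*

*Proof.* First let $m$ be distinct. Reverse the winners of Lemma 3.3, taking each input close to the winner's weight and outside the finite set that would create a tie. This gives a strict path with those winners ending at $m$. By fullness, some $S_R$ contains a point close to its start. After enlarging $R$, a whole neighborhood of $m$ lies in $S_R$.

Next let $m$ be nonconstant. Among its images under products of the $T_i^{-1}$, all of which are nonconstant, choose one with the most different weights. Suppose that the set $M$ of units at some point has at least two elements. By primality, some $i\notin M$ is adjacent to some but not all of $M$. For large $t$, the map $T_i^{-t}$ splits $M$ and merges no weights, a contradiction.

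The chosen image is therefore distinct. Since the $T_i$ are invertible, $m$ too is interior to some $S_R$.

Fix a unit $i$. By compactness, one $R$ works for all $m$ with $m_i=0$ and $\max_j|m_j|=1$. Translating and scaling gives the lemma with $C=2R+1$. ∎

Together with Lemma 4.4, this says that a prime full graph can be *steered* in any ball $U_\rho(y)$. That is, strict paths with inputs in $U_{C\rho}(y)$ lead from any distinct configuration in the ball arbitrarily close to any other configuration in it.

**Lemma 4.10 (Removal of a Unit).** *Let $G$ be connected and $j\in G$. Suppose that $G-j$ has at most two components, each prime, full and not contained in $N[j]$. Suppose also that $j$ has neighbors $i,l$, and that there is a set $A\subset G\setminus N[j]$, such that:*

1. *$N[i]\cap N[l]=\{j\}$;*
2. *$N[l]\setminus\{j\}\subset N[A]$, and every component of $A$ contains a unit outside $N[l]$.*

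*Then $G$ is prime and full.*

*Proof.* **Step 1: primality.** Let $M$ be a module with at least two units. If it has two units in a component $K$ of $G-j$, then $K\subset M$. Since $j$ is adjacent to some but not all of $K$, we get $j\in M$. Any unit of the other component that is adjacent to a unit of $M$ also belongs to $M$, since it has no neighbor in $K$. Hence $M=G$.

Otherwise $M$ has at most one unit in each component. It cannot meet both components, since a neighbor within one component would distinguish the two units. Thus $M=\{j,k\}$. This forces $k\in N[i]\cap N[l]$, contrary to condition 1.

**Step 2: sending $j$ far away in reversed time.** Let $Q=T_iT_l$. Since $i$ and $l$ are not adjacent, $Q$ fixes their weights. It acts on $m_j$ as a homothety of ratio $\lambda^2$ about a convex combination $c$ of $m_i$ and $m_l$. Every other unit is affected by at most one of $T_i$ and $T_l$.

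Fix a distinct target $m$ with $m_j\ne c$. Such targets are dense. As $t\to\infty$,
$$w^t:=\lambda^t(Q^{-t}m)|_{G-j}\to w,\qquad z^t:=\lambda^t(Q^{-t}m)_j,\quad |z^t|\to\infty. \tag{4.1}$$
The limit $w$ is nonconstant on the component $K_1$ containing $l$.

**Step 3: steering the remaining units.** We claim that there are $R>2$ and a neighborhood $\mathcal W$ of $w$ with the following property. Strict paths of $G-j$ with inputs in $U_R$ lead from any distinct configuration in $U_1$ arbitrarily close to any point of $\mathcal W$.

For one component, this is the steering property above. Suppose that there is a second component $K_2$. Choose $R_2$ so that inputs in $U_{R_2}$ suffice to steer $K_2$ in a ball containing the origin and all weights of $w$.

There is a product $V$ of maps $T_k$, $k\in K_1$, such that all weights of $V^{-1}w|_{K_1}$ have norm greater than $3R_2$. To see this, choose $k$ whose weight differs from that of a neighbor. Then $T_k^{-t}w|_{K_1}=\lambda^{-t}g+O(1)$ with $g\ne0$. If $g_{k'}\ne0$, a large power of $T_{k'}^{-1}$ makes $g$ nonzero on all of $N[k']$ and leaves the other entries unchanged. By connectedness, a fixed product of such powers makes every entry nonzero. Now take $t$ large. The same inequality holds on a small bounded neighborhood $\mathcal W$ of $w$.

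Given $w'\in\mathcal W$, first collapse the two components near two different points, using Lemma 3.2. A sufficiently collapsed component can be carried along any curve avoiding the weights of the other, by steering it in a chain of small overlapping balls. We then proceed as follows.

1. Carry $K_2$ far away, and steer $K_1$ close to $V^{-1}w'|_{K_1}$.
2. Collapse $K_2$ further if needed, and carry it to the origin while avoiding $K_1$. This is possible since $d\ge2$.
3. Steer $K_2$ close to $w'|_{K_2}$. The units of $K_1$ are too far away to win.
4. Approximate $V$ by strict steps with generic inputs.

All inputs can be kept in a ball independent of $w'$ and of the accuracy, which proves the claim.

**Step 4: adding $j$.** Let $w'\in\mathcal W$ and $|z|>4R$. We show that $\mathcal A$ contains a configuration equal to $w'$ on $G-j$, with unit $j$ within distance $R$ of $z$.

Fix a free path of $G-j$ in $z^\perp\cap U_1$ from $\mathbf 0$ to a distinct configuration. Follow it by a strict path from Step 3 ending close to $w'$. Let $b$ be the degree of $j$ plus the number of wins by neighbors of $j$ on these two paths.

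Starting from $\mathbf 0$ in $G$, let $l$ win so that $N[l]$ moves to $\lambda^{-b}z$. Collapse each component of $A$ onto one of its units outside $N[l]$. By condition 2, this brings $G-j$ arbitrarily close to 0 without moving $j$. Then let each unit of $G-j$ win once, with generic inputs, to make the weights different. All of this is a free path on $\mathbb Rz$, so its end lies in $\mathcal A$.

Use Lemma 4.2, whose proof does not need connectedness, to follow the fixed free path. Then follow the fixed strict path. During these steps, unit $j$ stays within distance $R$ of $\lambda^{-b'}z$, where $b'\ge0$ counts the remaining wins of its neighbors. It stays outside $U_{3R}$, so it does not affect strictness, and it ends within distance $R$ of $z$. Closedness gives the assertion.

**Step 5: conclusion.** Apply Step 4 to $w^t$ and $z^t$ from (4.1). Multiply by $\lambda^{-t}$ and apply $Q^t$. The result lies in $\mathcal A$ and equals $m$ on $G-j$. At unit $j$ it differs from $m_j$ by at most $\lambda^{2t}\lambda^{-t}R$, which tends to zero. Hence $m\in\mathcal A$. ∎

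**Proposition 4.11.** *The grids in Theorem 2.2 are prime and full.*

*Proof.* We remove units by Lemma 4.10 until only strings with at least six units remain. Whenever a removal disconnects the graph, we treat the two components separately. Every component below spans at least four rows or columns, so none is contained in a set $N[j]$.

*The $8\times8$ grid.* Let $\Theta$ be the induced cycle
$$(3,4),\ (3,5),\ (4,6),\ (5,6),\ (6,5),\ (6,4),\ (5,3),\ (4,3).$$
Process the rows of the following table in order. For each row, remove one at a time the images of $j$ under the symmetries of the square, using the corresponding images of $i$, $l$ and $A$. Conditions 1 and 2 can be read off from the $3\times3$ neighborhoods, whatever the order within a row.

| $j$ | $i$ | $l$ | $A$ |
|---|---|---|---|
| $(2,2)$ | $(1,1)$ | $(3,3)$ | $\Theta$ |
| $(4,4)$ | $(3,5)$ | $(5,3)$ | $\{(5,2),(6,3),(7,3)\}$ |
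| $(3,3)$ | $(2,4)$ | $(4,2)$ | $\{(4,1),(5,2),(6,1)\}$ |
| $(2,3)$ | $(1,2)$ | $(3,4)$ | $\Theta\setminus\{(3,4)\}$ |
| $(2,4)$ | $(1,3)$ | $(3,5)$ | $(\Theta\setminus\{(3,4),(3,5)\})\cup\{(1,6)\}$ |

The graph stays connected until the last removal, which leaves $\Theta$ and the boundary of the square.

From $\Theta$, remove any unit. Take its two neighbors as $i,l$ and the next two units beyond $l$ as $A$. A string of seven units remains.

From the boundary, remove $j=(1,2)$ with $i=(1,1)$, $l=(1,3)$ and $A=\{(1,4),(1,5)\}$. Then remove its three images under rotations in the same way. Four strings of six units remain.

*Joining two grids.* Suppose that the $p_1\times q$ and $p_2\times q$ grids are prime and full, with $p_1\ge1$, $p_2\ge2$ and $q\ge6$. In the $(p_1+1+p_2)\times q$ grid, remove the units $(a,b)$ of row $a=p_1+1$ in the order $b=2,1,3,4,\dots,q$, with the following data.

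| $b$ | $i$ | $l$ | $A$ |
|---|---|---|---|
| $2$ | $(a-1,1)$ | $(a+1,3)$ | row $a+2$ and $(a+1,4)$ |
| $1$ | $(a-1,1)$ | $(a+1,1)$ | row $a+2$ |
| $\ge3$ | $(a-1,b)$ | $(a+1,b-1)$ | row $a+2$ |

Only the last removal disconnects the graph, and it leaves the two given grids. Hence the larger grid is prime and full.

Taking $p_1=1$ adds two rows, and taking $p_1=p_2=8$ gives 17 rows. Applying this first to rows and then to columns yields all the stated sizes. ∎

### 4.5 Proof of Theorem 2.2 and Corollary 2.3

By Propositions 4.8 and 4.11, the network is prime and full. Let $C_0$ be the constant of Lemma 4.9, and suppose that $U_{C_0\rho_0}(y)\subset B$. The set $S$ contains a distinct configuration in $U_{\rho_0}(y)$ and is closed under strict steps. Steering therefore gives $U_{\rho_0}(y)^I\subset S$.

Put $\rho=(\lambda/3)^L\rho_0$, with $L$ from Lemma 3.3, and let $m\in U_\rho(y)^I$ be distinct. Construct a strict path ending at $m$ as in the first paragraph of the proof of Lemma 4.9. Each reversed step enlarges the radius about $y$ by a factor less than $3/\lambda$. The path therefore starts in $S$ and has its inputs in $B$.

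By (3.1) and stationarity, $\pi$ dominates a positive multiple of Lebesgue measure near $m$. Since almost every configuration is distinct, Theorem 2.2 follows with $C=C_0(3/\lambda)^L$.

For the corollary, invariance under translations and dilations shows that the complement of $\mathcal O$ has positive measure in $U_\rho(y)^I$. Hence $\pi(\mathcal O)<1$. By Theorem 2.1, there is $t$ with $\sup_{m\in D}P^t(m,\mathcal O)<1$, and the Markov property gives the exponential tail. The ergodic theorem [11, Chapter 17] shows that the fraction of time spent outside $\mathcal O$ converges almost surely to $1-\pi(\mathcal O)>0$. ∎
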